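# Asymptotically Sharp Constants for Local Estimation of Convex Functions of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cai and Low (2015) measured the difficulty of estimating a convex function at a point by its risk against the hardest single alternative. They showed that under squared error this benchmark can be attained at every convex function up to a constant factor. This paper shows that under $L_p$ risk the best possible factor lies between $1$ and $1+C_kp^{-1/4}(1+\log p)^{1/2}$, so that it tends to one as $p$ grows. The bounds hold for every sample size, for convexity of every order $k$, for every derivative of order less than $k$, and at every interior point. A parallel result holds for quantiles of the error at high confidence. The estimators are centers of the range of values that the functional takes near the least squares fit. For ordinary convex functions, neither the fit itself nor the estimator of Cai and Low attains the limiting factor one for quantiles.

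*Key words and phrases:* Adaptive estimation, Gaussian isoperimetry, higher order convexity, least squares, local modulus of continuity, sharp constant, spline projection, white noise model.

## 1. Introduction

Under a shape restriction, the accuracy with which a function can be estimated at a point varies greatly from one function to another. Worst case theory, as developed for linear functionals by Donoho and Liu (1991) and Donoho (1994), does not record this variation. Cai and Low (2015) therefore attached a separate benchmark to each convex function, and constructed a local average whose mean squared error is always within a constant factor of it.

Function by function guarantees have also been obtained for confidence intervals (Cai, Low, and Xia (2013)), for planar convex sets (Cai, Guntuboyina, and Wei (2018)), and for the minimizer and minimum of a convex function (Cai, Chen, and Zhu (2024)). All of them hold up to constant factors. Attainability is not automatic, as Compton and Valiant (2025) show for location models. An exact match with a two-point bound at high confidence appears in van Parys and Zwart (2026), but for the worst case over a moment class.

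For least squares, Cator (2011) proved local rate optimality under monotonicity, and Chen and Wellner (2016) obtained the root $n$ rate where a convex function is linear. Convexity of order three or more is harder. The pointwise theory of Balabdaoui and Wellner (2007) for $k$-monotone densities was conditional on a spline conjecture, which Balabdaoui, Foucart, and Wellner (2013) disproved.

The present paper strengthens the theorem of Cai and Low in its constant and in its scope. Consider the model

$$dY(t)=f(t)\,dt+\epsilon\,dW(t),\qquad t\in I=(-\tfrac12,\tfrac12),\quad \epsilon=n^{-1/2},\tag{1.1}$$

where $W$ is Brownian motion. For an integer $k\ge1$, let $F_k$ be the class of integrable functions on $I$ whose $k$th distributional derivative is a nonnegative measure $\nu_f$. We take $f^{(k-1)}$ to be right continuous. Thus $F_1$ consists of nondecreasing functions and $F_2$ of convex functions. Fix $x_0\in I$ and $0\le j<k$. The quantity to be estimated is

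$$Tf=f^{(j)}(x_0).$$

Throughout, $C,C_0,C_1,\dots$ are positive constants that depend only on $k$, and $C$ may change from line to line.

### 1.1. Local benchmarks and the main result

For $p\ge1$ write $R_p(\hat T,f)=(E_f|\hat T-Tf|^p)^{1/p}$. The benchmark at $f$, and the best factor within which it can be attained, are

$$R_{n,p}(f)=\sup_{g\in F_k}\inf_{\hat T}\max\{R_p(\hat T,f),R_p(\hat T,g)\},\qquad
\Gamma_{n,p}=\inf_{\hat T}\sup_{f\in F_k}\frac{R_p(\hat T,f)}{R_{n,p}(f)}.\tag{1.2}$$

Theorem 3 of Cai and Low (2015) concerns $k=2$, $j=0$, $x_0=0$ and $p=2$. Their inequalities bound the ratio of mean squared errors by about $334$. They compare the benchmark with the Fisher information bound, while noting that the comparison does not extend to constants.

Our main result is that for all $k$, $j$, $x_0$, $n$ and $p\ge1$,

$$1\le\Gamma_{n,p}\le1+C\,\frac{\sqrt{1+\log p}}{p^{1/4}}.\tag{1.3}$$

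At $p=2$ this extends their theorem to every order of convexity and every derivative. For large $p$ it says more: an estimator that knows only the shape restriction does as well at every $f$, up to a factor tending to one, as one that is told the truth is either $f$ or its hardest alternative.

The same holds for quantiles. With $\Phi$ the standard normal distribution function, let

$$Q_z(\hat T,f)=\inf\{r\ge0:P_f(|\hat T-Tf|>r)\le\Phi(-z)\},\qquad z\ge1,$$

and define $Q_{n,z}(f)$ as in (1.2) with $Q_z$ in place of $R_p$. The best factor then lies between $1$ and $1+C\delta(z)$, where

$$\delta(z)=\sqrt{(1+\log z)/z}.$$

The function $\delta$ decreases on $[1,\infty)$ from $1$ to $0$.

### 1.2. Estimation procedures

For $f\in F_k$ and $\rho\ge0$, let $U(\rho,f)$ and $L(\rho,f)$ be the supremum and the infimum of $Tg$ over $\{g\in F_k:\|g-f\|_2\le\rho\}$. Let $\hat f$ be the least squares estimator over $F_k$, defined precisely in Section 3, and set

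$$\hat U(t)=U(t\epsilon,\hat f),\qquad \hat L(t)=L(t\epsilon,\hat f).$$

For the quantile $Q_z$ we use the midpoint

$$\tilde T_z=\tfrac12\{\hat U(z+\sqrt z)+\hat L(z+\sqrt z)\}.\tag{1.4}$$

For the risk $R_p$ we let $\hat T_p$ be the solution $\theta$ of

$$\sup_{t>0}\,(\hat U(t)-\theta)e^{-t^2/(2p)}=\sup_{t>0}\,(\theta-\hat L(t))e^{-t^2/(2p)}.\tag{1.5}$$

The functions $\hat U$ and $-\hat L$ are finite, concave, increasing and unbounded. As $\theta$ increases, the left side of (1.5) therefore falls continuously and strictly from $\infty$ to $0$ while the right side does the reverse, so the solution is unique.

Taking the center of a range of plausible values is the classical device of optimal recovery; see Donoho (1994). The difficulty here is that white noise has infinite $L_2$ norm, and $\|\hat f-f\|_2$ need not be of order $\epsilon$.

### 1.3. Organization of the paper

Section 2 describes the benchmarks, gives the lower bound in (1.3), and presents examples. Section 3 studies the stability of least squares and of the ranges around it. Section 4 gives the upper bounds. Section 5 discusses what remains open, and Section 6 contains the proofs.

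## 2. The Benchmarks and the Local Modulus

### 2.1. Characterization of the benchmarks

The local modulus of continuity is

$$\omega(\rho,f)=\max\{U(\rho,f)-Tf,\ Tf-L(\rho,f)\}.$$

It is finite by Proposition 2 below. It is positive for $\rho>0$, because $F_k$ is invariant under adding elements of $\mathcal P$, the polynomials of degree less than $k$. Since $F_k$ is convex, $U$ and $-L$ are concave in $\rho$. Hence $\omega$ is continuous and nondecreasing in $\rho>0$, and

$$\omega(\lambda\rho,f)\le\lambda\,\omega(\rho,f),\qquad\lambda\ge1.\tag{2.1}$$

We abbreviate $\omega_f(t)=\omega(t\epsilon,f)$. Standard testing arguments give the following.

**Proposition 1.** *For every $f\in F_k$, with $c_p$ depending only on $p$,*

$$\sup_{s>0}\tfrac12\,\omega_f(2s)\Phi(-s)^{1/p}\le R_{n,p}(f)\le c_p\,\omega_f(1),\qquad Q_{n,z}(f)=\tfrac12\,\omega_f(2z).$$

The definition (1.2) does not by itself exclude a factor below one, because the hardest alternative to $f$ may have a larger benchmark than $f$ does. The next result excludes it.

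**Theorem 1.** *For every estimator $\hat T$, every $n$, and all $p,z\ge1$,*

$$\sup_{f\in F_k}\frac{R_p(\hat T,f)}{R_{n,p}(f)}\ge1,\qquad \sup_{f\in F_k}\frac{Q_z(\hat T,f)}{Q_{n,z}(f)}\ge1.$$

The order of $\omega$ can be found without searching over $F_k$. Let $m=k-1-j$, $d_0=\frac12-|x_0|$ and $J_h=[x_0-h,x_0+h]$. Put

$$\kappa_t(x)=\frac{(x-t)^{k-1}}{(k-1)!}1\{x\ge t\},\qquad \tau(t)=T\kappa_t=\frac{(x_0-t)^m}{m!}1\{t\le x_0\}.$$

The role of the $K$ function of Cai and Low is played by

$$K(\rho,f)=\inf\Big\{\int_{J_h}(q_+-q_-)\,d\nu_f+\rho\,h^{1/2-k}\max_{J_h}(q_+-q_-)\Big\},$$

where the infimum is over $0<h<d_0$ and $q_\pm\in\mathcal P$ with $q_-\le\tau\le q_+$ on $J_h$.

**Proposition 2.** *For all $f\in F_k$ and $\rho>0$, $\ C^{-1}K(\rho,f)\le\omega(\rho,f)\le CK(\rho,f)$.*

### 2.2. Examples

Take $x_0=0$.

**Example 1.** Suppose that $\nu_f(J_h)\le Mh^{\alpha-k+1}$ for all $h<1/2$, where $k-1\le\alpha\le k$. The constant polynomials $q_-=0$ and $q_+=h^m$ give $K(\epsilon,f)\le Mh^{\alpha-j}+\epsilon h^{-j-1/2}$. Hence, for large $n$,

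$$R_{n,2}(f)\le CM^{(2j+1)/(2\alpha+1)}n^{-(\alpha-j)/(2\alpha+1)}.$$

By (1.3) these rates are attained without knowledge of $\alpha$ or $M$ and with no logarithmic factor.

**Example 2.** Let $j\le k-3$ and $f=M\kappa_b$, with $M>0$ and $b\in I$. Since $0\le\tau''\le1$, we may take $q_-$ to be the tangent to $\tau$ at $b$, and $q_+(t)=q_-(t)+(t-b)^2/2$. With $h=1/4$ this gives $R_{n,2}(f)\le Cn^{-1/2}$. The rate is parametric however large the jump $M$ is and however close the knot $b$ is to the origin.

**Example 3.** For $k=3$ and $j=0$, bandwidth selection cannot attain the benchmark, even when done by an oracle. Let $\varphi\ne0$ be a square integrable kernel supported on $[-1,1]$. At $f=M\kappa_b$ the estimator $h^{-1}\int\varphi(x/h)\,dY(x)$, $h\le1/2$, has variance $\|\varphi\|_2^2/(nh)$ and bias $Mh^2G(b/h)$, where $G(t)=\int\varphi\kappa_t-\tau(t)$.

The function $G''$ jumps at $0$. So on one side of $0$ there is a range $0<|t|\le c$ in which $G$ has no zero. Take $b$ on that side and let $M\to\infty$. The bias diverges uniformly over $h\ge|b|/c$, so the smallest mean squared error is eventually at least $c\|\varphi\|_2^2/(n|b|)$. By Example 2, its ratio to $R_{n,2}^2(f)$ is unbounded as $b\to0$.

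## 3. Least Squares and the Stability of Ranges

Let $\mathcal D$ be the space of distributional derivatives $y=G'$ of continuous functions $G$ on $\bar I$, and write $\int_{x_0}^xy=G(x)-G(x_0)$. It contains $L_1(I)$, the noise $\dot W$, and the data $\dot Y=f+\epsilon\dot W$. For $h>0$ define

$$\|y\|_{(h)}=\sup_{x\in I}\frac{\sqrt h\,\big|\int_{x_0}^xy\big|}{h+|x-x_0|}.$$

These norms are equivalent, and they make $\mathcal D$ a Banach space in which $L_2$ is dense. They satisfy

$$\|y\|_{(h)}\le\|y\|_2,\qquad \|y\|_{(bh)}\le\sqrt b\,\|y\|_{(h)}\quad(b\ge1).\tag{3.1}$$

Let $\Pi$ be the $L_2$ projection onto the closed convex cone $F_k\cap L_2$.

**Proposition 3.** *The map $\Pi$ has a unique continuous extension to $\mathcal D$. It takes values in $F_k$ and fixes every element of $F_k$. For all $y_1,y_2\in\mathcal D$ and $h>0$,*

$$\|\Pi y_1-\Pi y_2\|_{(h)}\le C\|y_1-y_2\|_{(h)},\qquad \|\Pi y_1-\Pi y_2\|_2\le\|y_1-y_2\|_2.\tag{3.2}$$

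We define $\hat f=\Pi\dot Y$. By continuity, $\hat f$ is the limit of the least squares fits to binned data as the bins shrink.

The first inequality in (3.2) is a localized relative of the lemma of Marshall (1970) and of its convex version due to Dümbgen, Rufibach, and Wellner (2007). It rests on the theorem of Shadrin (2001) on spline projections. Lipschitz bounds for the coefficients of constrained splines were derived from piecewise linearity by Wang and Shen (2012), and from piecewise linearity and Shadrin's theorem by Lebair and Shen (2015). We use their idea with different norms.

The next proposition is the central step. It shows that the ranges $[\hat L(t),\hat U(t)]$ behave almost as if $\|\hat f-f\|_2/\epsilon$ had the tail of a single standard normal variable.

**Proposition 4.** *For each $f\in F_k$ there is a random variable $Z\ge0$, with $P_f(Z>z)\le\Phi(-z)$ for all $z\ge0$, such that the following hold almost surely.*

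*(i) For all $t\ge0$ and $z\ge\max(1,t+Z)$,*

$$\max\{\hat U(t)-Tf,\ Tf-\hat L(t)\}\le\omega_f(t+Z+C\sqrt z)+C\delta(z)\omega_f(z).\tag{3.3}$$

*(ii) For all $z\ge\max(1,Z)$ and $t\ge Z+\sqrt z$,*

$$\max\{\hat L(t)-Tf,\ Tf-\hat U(t)\}\le C\delta(z)\omega_f(z).\tag{3.4}$$

## 4. Analysis of the Estimation Procedures

Together with Theorem 1, the following result gives (1.3).

**Theorem 2.** *For all $p\ge1$, all $n$ and all $f\in F_k$, the estimator (1.5) satisfies*

$$R_p(\hat T_p,f)\le\{1+C\delta(\sqrt p)\}\,R_{n,p}(f).$$

The corresponding statement for quantiles is as follows.

**Theorem 3.** *For all $z\ge1$, all $n$ and all $f\in F_k$, the estimator (1.4) and the least squares estimator satisfy*

$$Q_z(\tilde T_z,f)\le\{1+C\delta(z)\}\,Q_{n,z}(f),\tag{4.1}$$

$$Q_z(T\hat f,f)\le\{1+C\delta(z)\}\,\omega_f(z).\tag{4.2}$$

*Moreover $R_p(T\hat f,f)\le CR_{n,p}(f)$ for all $p\ge1$.*

Thus the single fit $\hat f$ attains the benchmark within a constant factor at every point, for every derivative and for every $p$. Its bound in (4.2) involves $\omega_f(z)$, which can exceed the benchmark $\frac12\omega_f(2z)$. This gap is real, and an estimator must depend on the confidence level in order to close it.

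**Proposition 5.** *Let $k=2$, $j=0$, $x_0=0$, and fix $n$. Let $\hat T$ be an estimator for which $R_2(\hat T,f)/R_{n,2}(f)$ is bounded over all bounded convex $f$. Then*

$$\liminf_{z\to\infty}\ \sup_{f\in F_2}\frac{Q_z(\hat T,f)}{Q_{n,z}(f)}\ge2^{1/3}.$$

This applies to least squares and to the local average of Cai and Low.

**Remark 1.** Cai and Low work with convex functions on $\bar I$, which are bounded. For such $f$, their benchmark equals $R_{n,2}^2(f)$. Indeed, only alternatives $g\in L_2$ matter, and each is the $L_2$ limit, as $\lambda\uparrow1$, of the bounded convex functions $g(\lambda\,\cdot)$, which have the same value at $0$.

## 5. Discussion

The constant is identified in the limit of high moments or high confidence, uniformly in the sample size. For fixed $p$, and in particular for squared error, the value of $\Gamma_{n,p}$ is not determined here. The constant $C$ depends on Shadrin's theorem and has not been evaluated, so no numerical improvement at $p=2$ is claimed. Note also that (1.3) compares $L_p$ norms of the error rather than their $p$th powers. We do not know whether the order of the remainder is the best possible.

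The results concern the white noise model. To carry the proof to regression one would need a discrete counterpart of the spline bound (6.1) below. The computation of (1.4) and (1.5), which involves convex programs over $F_k$, is also not studied here.

## 6. Proofs

We first establish six lemmas, then the propositions, and finally the theorems. Besides the Hahn–Banach and Helly theorems, three published results are used.

**Spline projections** (Passenbrunner and Shadrin (2014, Lemma 2.1)). Let $V$ be spanned by $\mathcal P$ and finitely many $\kappa_t$. Let $I_1,I_2,\dots$ be the consecutive closed intervals into which the knots divide $\bar I$, and let $I_{il}$ be the convex hull of $I_i\cup I_l$. For some $\gamma\in(0,1)$ depending only on $k$, the kernel of the orthogonal projection $P_V$ satisfies

$$|\mathcal K(s,t)|\le C\gamma^{|i-l|}/|I_{il}|,\qquad s\in I_i,\ t\in I_l.\tag{6.1}$$

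**Gaussian isoperimetry** (Borell (1975)). Let $\mathbb B$ be the unit ball of $L_2$, which is compact in $\mathcal D$. If $\mathcal A\subset\mathcal D$ is closed and $P(\dot W\in\mathcal A)\ge1/2$, then

$$P(\dot W\in\mathcal A+z\mathbb B)\ge\Phi(z),\qquad z\ge0.\tag{6.2}$$

**Line crossing** (Doob (1949)). A standard Brownian motion on $[0,\infty)$ reaches the line $s\mapsto a(1+s)$, $a>0$, with probability $e^{-2a^2}$. By scaling, applied to both signs and both sides of $x_0$,

$$P(\|\dot W\|_{(h)}>a)\le4e^{-2a^2},\qquad h>0.\tag{6.3}$$

### 6.1. Preparatory technical results

**Lemma 1.** *For every space $V$ as above, every $y\in L_2$ and every $h>0$, $\ \|P_Vy\|_{(h)}\le C\|y\|_{(h)}$.*

*Proof.* Scale $y$ so that $G(t)=\int_{x_0}^ty$ satisfies $|G(t)|\le h+|t-x_0|$. Let $E$ be the closed interval between $x_0$ and $x$, let $\ell$ be its length, and put $u=1_E$. Since $P_V$ is self-adjoint, it suffices to show that $|\langle P_Vu,y\rangle|\le C(h+\ell)$.

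Let $u_0$ be the indicator of the union of those $I_i$ that lie in $E$. This union is a subinterval of $E$ or is empty, so $|\langle u_0,y\rangle|\le2(h+\ell)$. On the interior of $I_i$, the function $P_Vu-u_0$ is a polynomial of degree less than $k$. Let $m_i$ be its supremum norm there, so that its variation is at most $2(k-1)m_i$. With $r_i=\max_{I_i}|t-x_0|$, integration by parts gives

$$|\langle P_Vu-u_0,y\rangle|\le2k\sum_im_i(h+r_i).$$

Let $e_i$ be the least $|i-l|$ for which $I_l$ contains an endpoint of $E$. If $I_i\subset E$, then on $I_i$ we have $P_Vu-u_0=-P_V(1-u)$, and $1-u$ is carried by intervals $I_l$ with $|i-l|\ge e_i$. Otherwise $P_Vu-u_0=P_Vu$ on $I_i$, and $u$ is carried by such intervals. In both cases (6.1) gives $m_i\le C\gamma^{e_i}$.

If $r_i>2\ell$, then $|I_{il}|\ge r_i/2$ whenever $I_l$ meets $E$, and so $m_i\le C\gamma^{e_i}\ell/r_i$ as well. Hence $m_i(h+r_i)\le C\gamma^{e_i}(h+\ell)$ for every $i$. Finally, $\sum_i\gamma^{e_i}\le C$. ∎

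The next lemma turns a polynomial majorant into a comparison between two members of $F_k$.

**Lemma 2.** *Let $h<d_0$, $|x-x_0|<h/2$ and $0\le i<k$. Let $\Lambda g=\pm g^{(i)}(x)$ or $\Lambda=0$, and put $\psi(t)=\Lambda\kappa_t$. If $q\in\mathcal P$ and $q\ge\psi$ on $J_h$, then for all $f,g\in F_k$,*

$$\Lambda g-\Lambda f+\int_{J_{h/2}}(q-\psi)\,d\nu_g\le\int_{J_h}(q-\psi)\,d\nu_f+Ch^{1/2-k}\sup_{J_h}(q-\psi)\,\|g-f\|_{(h)}.$$

*Proof.* Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $J_{h/2}$, supported in the interior of $J_h$, and with $|\chi^{(l)}|\le Ch^{-l}$ for $l\le k+1$. The function $S=\psi+\chi(q-\psi)$ is smooth on $\mathbb R$ and vanishes to the right of $J_h$. The function $u=(-1)^kS^{(k)}$ is supported in $J_h$, and Taylor's formula gives $\langle u,\kappa_t\rangle=S(t)$ for all real $t$. Thus

$$\langle u,g\rangle=\Lambda g+\int\chi(q-\psi)\,d\nu_g\tag{6.4}$$

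when $g=\kappa_t$. Taking $t$ to the left of $J_h$ gives (6.4) for all $g\in\mathcal P$. It then holds for all $g\in F_k$, because inside $J_h$ such a function is an element of $\mathcal P$ plus $\int_{J_h}\kappa_t\,d\nu_g(t)$.

On $J_{h/2}$ we have $u=0$. On each component of $J_h\setminus J_{h/2}$ the function $q-\psi$ is a polynomial, so Markov's inequality for polynomials gives $|u'|\le Ch^{-k-1}\sup_{J_h}(q-\psi)$. Also $|\int_{x_0}^s(g-f)|\le2\sqrt h\,\|g-f\|_{(h)}$ for $s\in J_h$. Subtract (6.4) for $f$ from (6.4) for $g$, and integrate $\langle u,g-f\rangle$ by parts. ∎

Applying Lemma 2 with $(\Lambda,q)=(T,q_+)$ and $(-T,-q_-)$, and using (3.1), gives

$$\omega(\rho,f)\le CK(\rho,f)<\infty.\tag{6.5}$$

Call a function on $J_h$ *$\sigma$-flat* if any two of its divided differences of order $k-1$ differ by at most $\sigma/(k-1)!$. For a $C^{k-1}$ function, this means that its $(k-1)$th derivative oscillates by at most $\sigma$. The function $t\mapsto\kappa_t(x)$ is $1$-flat. For $u\in L_2$, the function $t\mapsto\langle u,\kappa_t\rangle$ has $k$th derivative $(-1)^ku$, so it is $C^{k-1}$ and $2\|u\|_2\sqrt h$-flat.

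**Lemma 3.** *There is a constant $A\ge2^k$, depending only on $k$, with the following property. Let $\sigma>0$, and let $S$ and $B$ be $\sigma$-flat on $J_h$, with $B\in C^{k-1}$, $B\ge0$ and $\max_{J_h}B\ge A\sigma h^{k-1}$. Then some $q\in\mathcal P$ satisfies $S\le q\le S+B$ on $J_h$.*

*Proof.* Rescale so that $J_h=[-1,1]$ and $\sigma=1$. Set $a=3\cdot2^{k-1}(k-1)!$ and $A=2^k(a+1)$. Suppose that $\min|B^{(d)}|<a$ for every $0\le d<k$. Then $\max|B^{(k-1)}|\le a+1$, and $\max|B^{(d)}|\le a+2\max|B^{(d+1)}|$ for $d<k-1$. This forces $\max B<A$. Hence, for some $d<k$, we have $|B^{(d)}|\ge a$ throughout $[-1,1]$.

Each point of the interval imposes a closed convex constraint on $q$, and any $k$ of these constraints define a compact set. By Helly's theorem it suffices to satisfy the constraints at $k+1$ points $t_0<\dots<t_k$.

Put $c_i=\prod_{l\ne i}(t_i-t_l)^{-1}$ and $D=t_k-t_0\le2$. Values $y_i$ at these points are interpolated by an element of $\mathcal P$ exactly when $\sum c_iy_i=0$. So it suffices to show that

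$$\Big|\sum_ic_i\,(S+B/2)(t_i)\Big|\le\tfrac12\sum_i|c_i|B(t_i).$$

The sum on the left is a divided difference of order $k$, and by flatness it is at most $3/(2D)$ in absolute value. On the right, keeping only the terms with $i\le d$ gives

$$\sum_i|c_i|B(t_i)\ge D^{d-k}\,\big|B[t_0,\dots,t_d]\big|\ge D^{d-k}a/d!\ge3/D.\qquad∎$$

The next lemma is a local form of the duality between moduli of continuity and affine estimators in Donoho (1994).

**Lemma 4.** *Let $f\in F_k$, $\rho>0$ and $\omega=\omega(\rho,f)$. There are $u_\pm\in L_2$ with $\|u_\pm\|_2\le\omega/\rho$ such that $S_\pm(t)=\langle u_\pm,\kappa_t\rangle$ satisfy $S_-\le\tau\le S_+$ on $I$. Put $B=S_+-S_-$. If $g\in F_k$, $\|g-f\|_2\le\rho$ and $h<d_0$, then*

$$Tg+\int_{J_h}(S_+-\tau)\,d\nu_g\le U(\rho,f)-(\rho-\|g-f\|_2)\|u_+\|_2,\qquad \int_{J_h}B\,d\nu_g\le2\omega.\tag{6.6}$$

*Moreover, for every $\beta\ge2^{k+1}\omega/\rho$ there is an $h\in(0,d_0)$ with $\max_{J_h}B=\beta h^{k-1/2}$.*

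*Proof.* In $L_2\times\mathbb R$, separate the convex set $\{(v,s):f+v\in F_k,\ s\le T(f+v)\}$ from the disjoint open convex set $\{(v,s):\|v\|_2<\rho,\ s>U(\rho,f)\}$. The coefficient of $s$ in the separating functional is nonzero, because the first set contains a point with $v=0$. We obtain $u_+\in L_2$ such that

$$Tg-\langle u_+,g-f\rangle\le U(\rho,f)-\rho\|u_+\|_2\qquad\text{for all }g\in F_k\cap(f+L_2).\tag{6.7}$$

The choice $g=f$ bounds $\|u_+\|_2$. Adding arbitrary multiples of $q\in\mathcal P$ to $f$ gives $\langle u_+,q\rangle=Tq$. Adding large positive multiples of $\kappa_t$ gives $S_+\ge\tau$.

The function $g-\int_{J_h}\kappa_t\,d\nu_g(t)$ also belongs to $F_k\cap(f+L_2)$. Substituting it in (6.7) gives the first inequality in (6.6). The same argument for $-T$ produces $u_-$ and

$$-Tg+\int_{J_h}(\tau-S_-)\,d\nu_g\le-L(\rho,f).$$

Adding the two gives the second inequality in (6.6).

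The function $h\mapsto h^{1/2-k}\max_{J_h}B$ is continuous on $(0,d_0)$. Since $u_+-u_-$ is orthogonal to $\mathcal P$, the integral defining $B(t)$ can be taken, up to sign, over either side of $t$. The Cauchy–Schwarz inequality then gives $B(t)\le(2\omega/\rho)(\frac12-|t|)^{k-1/2}$. So the limit of the function as $h\uparrow d_0$ is less than $2^{k+1}\omega/\rho$.

On $J_h$, the function $S_+$ is within $\|u_+\|_2h^{k-1/2}$ of its Taylor polynomial in $\mathcal P$. By scaling, the uniform distance from $\tau$ to $\mathcal P$ on $J_h$ is $ch^m$ for some $c>0$. Since $B\ge S_+-\tau\ge0$ and $m\le k-1$, the function tends to infinity as $h\downarrow0$. The intermediate value theorem completes the proof. ∎

To locate the relevant scales, define for $h<d_0$

$$H_f(h)=h^{k-1/2}\min\Big\{\int_{J_h}q\,d\nu_f:\ q\in\mathcal P,\ q\ge0\text{ on }J_h,\ \max_{J_h}q=1\Big\}.$$

**Lemma 5.** *There is a constant $C_0$ with the following property. For every $f\in F_k$, $\rho>0$ and $0<\eta\le1$ there is an $h\in(0,d_0)$, with $H_f(h)\le\rho$, such that*

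$$U(\rho_1,f_1)\le U(\rho,f)+4\eta\,\omega(\rho,f)$$

*for all $f_1\in F_k$ and $\rho_1\ge0$ satisfying $\rho_1+C_0\|f_1-f\|_{(h)}/\eta\le\rho$. The same holds, possibly with another $h$, for $-L$ in place of $U$.*

*Proof.* Use the notation of Lemma 4. Put $r=\|u_+\|_2+2\eta\omega/\rho$, and take the $h$ that corresponds to $\beta=2Ar/\eta$. This is allowed because $\beta\ge4A\omega/\rho$. Both $S_+$ and $\eta B$ are $\sigma$-flat with $\sigma=2r\sqrt h$, and $\max_{J_h}\eta B=A\sigma h^{k-1}$. Lemma 3 gives $q,q_0\in\mathcal P$ with

$$S_+\le q\le S_++\eta B,\qquad \eta B\le q_0\le2\eta B\qquad\text{on }J_h.$$

The polynomial $q_0$ and (6.6) show that $H_f(h)\le4\omega/\beta\le\rho$.

Let $g\in F_k$ satisfy $\|g-f_1\|_2\le\rho_1$, and put $\bar g=\Pi(f+g-f_1)$. Proposition 3, whose proof uses only Lemma 1, gives

$$\|\bar g-f\|_2\le\rho_1,\qquad \|g-\bar g\|_{(h)}\le C\|f_1-f\|_{(h)}.$$

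On $J_h$ we have $0\le q-\tau\le2B\le2\beta h^{k-1/2}$. Apply Lemma 2 to $g$ and $\bar g$, and then (6.6) to $\bar g$. For a suitable $C_0$,

$$\begin{aligned}Tg&\le T\bar g+\int_{J_h}(S_+-\tau+\eta B)\,d\nu_{\bar g}+C_0\,r\,\|f_1-f\|_{(h)}/\eta\\
&\le U(\rho,f)-(\rho-\rho_1)\|u_+\|_2+2\eta\omega+(\rho-\rho_1)r\\
&\le U(\rho,f)+4\eta\omega.\end{aligned}$$

For $-L$, replace $(T,\tau)$ by $(-T,-\tau)$ throughout. ∎

Lemma 5 shows in particular that $U(\rho,\cdot)$ and $-L(\rho,\cdot)$ are upper semicontinuous on $F_k\subset\mathcal D$ for $\rho>0$. Hence (1.4) and (1.5) are measurable. So is $T\hat f$, because on $F_k$ the functional $T$ is a pointwise limit of continuous linear functionals.

**Lemma 6.** *For $f,g\in F_k$ and $0<h'\le h<d_0$,*

$$H_f(h')\le C\sqrt{h'/h}\,H_f(h),\tag{6.8}$$

$$H_g(h/2)+\|g-f\|_{(h')}\le C\{H_f(h)+\|g-f\|_{(h)}\}.\tag{6.9}$$

*Proof.* Let $q$ attain the minimum in $H_f(h)$. Expanding $q$ about $x_0$ shows that $\max_{J_{h'}}q\ge C^{-1}(h'/h)^{k-1}$. This gives (6.8). Together with Lemma 2 for $\Lambda=0$, it also gives the bound on $H_g(h/2)$.

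Let $|x-x_0|<h/2$ and $\psi(t)=\pm\kappa_t(x)$. Lemma 3 provides an element of $\mathcal P$ between $\psi$ and $\psi+Ah^{k-1}q$ on $J_h$. Lemma 2 then gives

$$|g(x)-f(x)|\le Ch^{-1/2}\{H_f(h)+\|g-f\|_{(h)}\}.$$

This controls the part of the supremum in $\|g-f\|_{(h')}$ with $|x-x_0|<h/2$. For the remaining $x$, use $\sqrt{h'}/(h'+|x-x_0|)\le3\sqrt h/(h+|x-x_0|)$. ∎

### 6.2. Proofs of the propositions

#### 6.2.1. Proof of Proposition 1

Let $\|g-f\|_2=2s\epsilon$ and $\Delta=|Tg-Tf|>0$. By the Neyman–Pearson lemma, the least possible maximum of the two error probabilities in testing $f$ against $g$ is $\Phi(-s)$. It is zero when $s=\infty$.

An estimator gives a test by choosing the nearer of $Tf$ and $Tg$. A test gives an estimator with values in $\{Tf,Tg\}$. So the two-point $L_p$ risk lies between $\frac12\Delta\Phi(-s)^{1/p}$ and $\Delta\Phi(-s)^{1/p}$. By (2.1) it is at most

$$\max(1,2s)\,\Phi(-s)^{1/p}\,\omega_f(1).\tag{6.10}$$

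Both bounds on $R_{n,p}(f)$ follow.

For $Q_z$, the two-point risk is zero if $s\ge z$. If $s<z$ it is at least $\Delta/2$, since otherwise there would be a test with both errors at most $\Phi(-z)$. The constant estimator $(Tf+Tg)/2$ attains $\Delta/2$. Take the supremum over $g$ and use the continuity of $\omega_f$. ∎

#### 6.2.2. Proof of Proposition 2

One inequality is (6.5). For the other, apply Lemma 4 with $\beta=4A\omega/\rho$. The functions $S_+$, $-S_-$ and $B$ are $(4\omega\sqrt h/\rho)$-flat. Lemma 3 gives $q_\pm\in\mathcal P$ with

$$S_--B\le q_-\le S_-\le\tau\le S_+\le q_+\le S_++B\qquad\text{on }J_h.$$

Then $q_+-q_-\le3B$, and (6.6) gives $K(\rho,f)\le6\omega+3\rho\beta=(6+12A)\omega$. ∎

#### 6.2.3. Proof of Proposition 3

Let $\Pi_N$ be the $L_2$ projection onto the closed cone generated by $\mathcal P$ and the $\kappa_t$ with $t\in2^{-N}\mathbb Z\cap I$. For each $y\in L_2$ we have $\Pi_Ny=P_Vy$, where $V$ is spanned by $\mathcal P$ and those $\kappa_t$ that have a positive coefficient in $\Pi_Ny$.

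Along the segment from $y_1$ to $y_2$ in $L_2$, the continuous map $\Pi_N$ therefore agrees at each point with one of finitely many affine maps. Two distinct affine maps agree at no more than one point of the segment. So the segment splits into finitely many pieces, on each of which $\Pi_N$ equals a single $P_V$. It follows that $\Pi_Ny_1-\Pi_Ny_2$ is a convex combination of the vectors $P_V(y_1-y_2)$. Lemma 1 now gives the first inequality in (3.2) for $\Pi_N$.

For $g\in F_k$, the dilations $g(\lambda\,\cdot)$ converge to $g$ in $L_1$ as $\lambda\uparrow1$, and in $L_2$ if $g\in L_2$. Each dilation is an element of $\mathcal P$ plus a mixture of the $\kappa_t$ with finite mass. The union of the increasing cones is therefore dense in $F_k\cap L_2$. Hence $\Pi_Ny\to\Pi y$ in $L_2$, and the inequality passes to $\Pi$. By density, $\Pi$ extends uniquely to $\mathcal D$ with the same bound. The dilations also show that $\Pi g=g$ for all $g\in F_k$.

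A limit in $\mathcal D$ of elements of $F_k$ has a nonnegative $k$th derivative. It is thus a function of constant sign near each endpoint. Its primitive is bounded, so it is integrable and lies in $F_k$.

Finally, the second inequality in (3.2) holds on $L_2$ for any projection onto a closed convex set. If $y_1,y_2\in\mathcal D$ and $y_1-y_2\in L_2$, approximate both by $L_2$ functions with the same difference, and use the lower semicontinuity of $\|\cdot\|_2$ on $\mathcal D$. ∎

#### 6.2.4. Proof of Proposition 4

*Step 1: decomposition of the noise.* By (6.8), $H_f(h)\to0$ as $h\to0$. Let $h_*$ be the largest number of the form $2^{-i}d_0$, $i\ge1$, with $H_f(h_*)\le\epsilon$. Define the closed set

$$\mathcal A=\{\xi\in\mathcal D:\|\xi\|_{(2^lh_*)}\le2\sqrt{1+l}\ \text{ for }l=0,1,2,\dots\}.$$

By (6.3), $P(\dot W\in\mathcal A)\ge1/2$. Let $Z$ be the least $z\ge0$ with $\dot W\in\mathcal A+z\mathbb B$. It exists almost surely, by (6.2) and compactness, and $P(Z>z)\le\Phi(-z)$.

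Fix a realization. Write $\dot W=\xi+v$ with $\xi\in\mathcal A$ and $\|v\|_2\le Z$, and put $f_\xi=\Pi(f+\epsilon\xi)$. By (3.2),

$$\|\hat f-f_\xi\|_2\le Z\epsilon.\tag{6.11}$$

The rest of the proof is deterministic.

*Step 2: closeness at the relevant scales.* We claim that for $\lambda\ge1$ and $h<d_0$,

$$\min\{H_f(h),H_{f_\xi}(h)\}\le\lambda\epsilon\quad\Longrightarrow\quad\|f_\xi-f\|_{(h)}\le C\epsilon\sqrt{1+\log\lambda}.\tag{6.12}$$

Write $h=bh_*$. For $b\ge1$, (3.1) and (3.2) give

$$\|f_\xi-f\|_{(h)}\le C\epsilon\sqrt{1+\log b}.\tag{6.13}$$

For $b\le1$, (6.9) at the scale $h_*$ gives $\|f_\xi-f\|_{(h)}\le C\epsilon$. This settles the case $b\le4$.

If $b>4$, then $H_f(2h_*)>\epsilon$, and (6.8) gives $H_f(h/2)\ge C^{-1}\sqrt b\,\epsilon$. On the other hand, the hypothesis of (6.12), with (6.9) and (6.13), gives $H_f(h/2)\le C(\lambda+\sqrt{1+\log b})\epsilon$. Hence $b\le C\lambda^2$, and (6.13) proves the claim.

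*Step 3: comparison of ranges.* Let $(f_1,f_2)$ be either $(f,f_\xi)$ or $(f_\xi,f)$. Let $z\ge1$ and $0\le t\le z$. Apply Lemma 5 at $f_2$ with

$$\rho_1=t\epsilon,\qquad\rho=(t+C_1\sqrt z)\epsilon,\qquad\eta=\delta(z).$$

The resulting $h$ satisfies the hypothesis of (6.12) with $\lambda=(1+C_1)z$. Therefore

$$C_0\|f_1-f_2\|_{(h)}/\eta\le C\sqrt{1+\log(1+C_1)}\,\sqrt z\,\epsilon,$$

where $C$ does not depend on $C_1$. Fix $C_1\ge1$ so large that the right side is at most $C_1\sqrt z\,\epsilon$. Lemma 5 yields

$$U(t\epsilon,f_1)\le U\big((t+C_1\sqrt z)\epsilon,f_2\big)+4\delta(z)\,\omega_{f_2}(t+C_1\sqrt z),\tag{6.14}$$

and the same inequality for $-L$.

*Step 4: conclusion.* By (6.11), $\hat U(t)\le U((t+Z)\epsilon,f_\xi)$, and similarly for $-\hat L$. So (3.3) follows from (6.14) with $f_1=f_\xi$, together with (2.1). The same case of (6.14), with $t=z$, gives

$$\omega_{f_\xi}(z)\le U(z\epsilon,f_\xi)-L(z\epsilon,f_\xi)\le C\omega_f(z).$$

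To prove (3.4), suppose first that $z\ge C_1^2$. Use (6.14) with $f_1=f$, $t=0$, and $z/C_1^2$ in place of $z$. With the last display and (6.11), this gives

$$Tf\le U(\sqrt z\,\epsilon,f_\xi)+C\delta(z)\omega_f(z)\le\hat U(Z+\sqrt z)+C\delta(z)\omega_f(z).$$

The bound for $\hat L$ is symmetric, and (3.4) follows by monotonicity in $t$.

If $z<C_1^2$, then $\delta(z)\ge1/C_1$. In this case (3.4) follows from (3.3) at $t=0$, because $\hat L(t)\le T\hat f\le\hat U(t)$. ∎

#### 6.2.5. Proof of Proposition 5

Let $z\ge2$, and let $b\le1/8$ be a small absolute constant. Put

$$\Delta=(z-1)\epsilon\sqrt{3/(2b)},\qquad f(x)=\Delta|x|/b,\qquad g=\max(f,\Delta).$$

Then $\|g-f\|_2=(z-1)\epsilon$.

Let $\lambda=2z/(z-1)$, and let $u$ be the symmetric triangular density with half-width $\lambda^{2/3}b$. By Jensen's inequality, $\langle u,g_1\rangle\ge g_1(0)$ for every convex $g_1$. Hence

$$U(2z\epsilon,f)\le\langle u,f\rangle+2z\epsilon\|u\|_2=\lambda^{2/3}\Delta.$$

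Lemma 2 with $\Lambda=-T$, $q=0$ and $h=1/4$ gives $-L(2z\epsilon,f)\le Cz\epsilon$, which is at most $\Delta$ when $b$ is small. So $Q_{n,z}(f)\le\lambda^{2/3}\Delta/2$.

Since $g$ is constant on $[-b,b]$, Propositions 1 and 2 give $R_{n,2}(g)\le C\epsilon$. By Chebyshev's inequality there is a $c$, not depending on $z$, with $P_g(\hat T\ge\Delta-c\epsilon)\ge1/2$. The Neyman–Pearson lemma then gives

$$P_f(\hat T\ge\Delta-c\epsilon)\ge\Phi(1-z)>\Phi(-z).$$

Thus $Q_z(\hat T,f)\ge\Delta-c\epsilon$. As $z\to\infty$, we have $\lambda\to2$ and $\Delta/\epsilon\to\infty$, which proves the result. ∎

### 6.3. Proof of Theorem 1

Fix $p$ or $z$, and write $\mathcal R(\hat T,f)$ and $\mathcal R_n(f)$ for the corresponding risk and benchmark. By Proposition 1 and (2.1), the ratio $\mathcal R_n(f)/\omega_f(1)$ is bounded away from $0$ and $\infty$, uniformly in $f$.

Suppose that $\mathcal R(\hat T,f)\le c\,\mathcal R_n(f)$ for all $f$, where $0<c<1$, and fix $c'\in(c,1)$. Each $f$ has an alternative $g$ whose two-point risk exceeds $c'\mathcal R_n(f)$. Any such $g$ satisfies $\|g-f\|_2\le D\epsilon$, with $D$ independent of $f$. For $R_p$ this follows from (6.10), and for $Q_z$ it holds with $D=2z$. Since $\mathcal R(\hat T,f)<c'\mathcal R_n(f)$, we must have

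$$c\,\mathcal R_n(g)\ge\mathcal R(\hat T,g)>c'\mathcal R_n(f).$$

Iterating gives functions $f_0,f_1,\dots$ with $\|f_N-f_0\|_2\le ND\epsilon$ and $\mathcal R_n(f_N)\ge(c'/c)^N\mathcal R_n(f_0)$. But by (2.1),

$$\omega_{f_N}(1)\le2\,\omega_{f_0}(ND+1)\le2(ND+1)\,\omega_{f_0}(1).$$

So $\mathcal R_n(f_N)$ grows at most linearly in $N$, a contradiction. ∎

### 6.4. Proof of Theorem 2

Put $a=\sqrt p$, $\delta=\delta(a)$, $w(t)=e^{-t^2/(2p)}$ and

$$\Omega=\sup_{s>0}\tfrac12\,\omega_f(2s)\,w(s).$$

Note that $a^{-1/2}\le\delta\le1$. By (2.1), $\omega_f(2s)/s$ is nonincreasing, and $sw(s)$ decreases for $s\ge a$. So the supremum may be restricted to $s\le a$. Proposition 1 and the bound $\Phi(-s)\ge e^{-s^2/2}/\{\sqrt{2\pi}(1+s)\}$ give

$$\Omega\le\{\sqrt{2\pi}(1+a)\}^{1/p}R_{n,p}(f)\le(1+C\delta)R_{n,p}(f).\tag{6.15}$$

Taking $s=a$ in the definition of $\Omega$ and using (2.1) also gives $\omega_f(t)\le C\Omega(1+t/a)$ for all $t\ge0$.

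Subtract $Tf$ from $\hat U$, $\hat L$ and $\hat T_p$, so that in effect $Tf=0$. Write $\theta=\hat T_p$, and let $M$ be the common value of the two sides of (1.5). We bound $\theta$ when it is positive; the negative case is symmetric.

*A rough bound.* By (3.3) with $z=a+t+Z$,

$$\hat U(t)\le C\Omega\{1+(t+Z)/a\}.$$

Hence $M\le C\Omega(1+Z/a)$. Since $(\theta-\hat L(a))w(a)\le M$ and $\hat L(a)\le\hat U(a)$, it follows that

$$\theta\le C_2\,\Omega\,(1+Z/a).\tag{6.16}$$

Choose $C_3\ge1$ such that $C_2(1+x)\le e^{x^2/4}$ for all $x\ge C_3$. Then $\theta^p\le\Omega^pe^{Z^2/4}$ whenever $Z>C_3a$.

*A sharp bound when $Z\le C_3a$.* Put $b=Z+\sqrt{C_3a}$. By (3.4) with $z=C_3a$, we have $\hat L(b)\le C\delta\Omega$. Also $|w'|\le1/a$, and $\theta\le C\Omega$ by (6.16). Therefore

$$M\ge(\theta-\hat L(b))\,w(b)\ge\theta\,w(Z)-C\delta\Omega.\tag{6.17}$$

For $t>0$, apply (3.3) with $z=C_3a+t$, and put $2s=t+Z+C\sqrt z$. By the definition of $\Omega$,

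$$\hat U(t)\le2\Omega/w(s)+C\delta\Omega(1+t/a).$$

Now $s^2\le(t^2+Z^2)/2+Cz^{3/2}$ and $z^{3/2}/p\le C\delta(1+t/a)^{3/2}$. Thus

$$\frac{w(t)}{w(s)}\le\sqrt{\frac{w(t)}{w(Z)}}\,\exp\{C\delta(1+t/a)^{3/2}\}\le\sqrt{\frac{w(t)}{w(Z)}}+C\delta.$$

The last step uses $e^x\le1+xe^x$, the bound $w(Z)\ge e^{-C_3^2/2}$, and the Gaussian decay of $\sqrt{w(t)}$ in $t/a$. It follows that

$$(\hat U(t)-\theta)\,w(t)\le2\Omega\sqrt{\frac{w(t)}{w(Z)}}-\theta\,w(t)+C\delta\Omega\le\frac{\Omega^2}{\theta\,w(Z)}+C\delta\Omega.$$

Take the supremum over $t$ and compare with (6.17). The number $x=\theta w(Z)/\Omega$ satisfies $x\le1/x+C\delta$, and so $x\le1+C\delta$. That is,

$$\theta\le(1+C\delta)\,\Omega\,e^{Z^2/(2p)}\qquad\text{when }Z\le C_3a.$$

*Integration.* We have $P(Z>z)\le\Phi(-z)\le e^{-z^2/2}\min(1/2,1/z)$. Hence $Ee^{Z^2/4}\le2$, and

$$E\big[e^{Z^2/2};\,Z\le C_3a\big]\le1+\int_0^{C_3a}ze^{z^2/2}\,\Phi(-z)\,dz\le1+C_3a.$$

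Combining the two ranges of $Z$,

$$R_p(\hat T_p,f)\le(1+C\delta)\,\Omega\,(3+C_3a)^{1/p}\le(1+C\delta)\,\Omega.$$

The theorem now follows from (6.15). ∎

### 6.5. Proof of Theorem 3

Work on the event $\{Z\le z\}$, which has probability at least $\Phi(z)$, and put $t=z+\sqrt z$. Apply (3.3) with $3z$ in place of $z$, and then (2.1). This gives

$$\hat U(t)-Tf\le\omega_f(2z+C\sqrt z)+C\delta(z)\omega_f(3z)\le\{1+C\delta(z)\}\,\omega_f(2z).$$

By (3.4), $\hat L(t)-Tf\le C\delta(z)\omega_f(z)$. Averaging the two bounds,

$$\tilde T_z-Tf\le\{1+C\delta(z)\}\,\tfrac12\,\omega_f(2z).$$

The same bound holds for $Tf-\tilde T_z$ on the same event. With Proposition 1 this proves (4.1).

Since $\hat U(0)=\hat L(0)=T\hat f$, inequality (4.2) follows from (3.3) at $t=0$ and (2.1).

Finally, in the notation of Section 6.4, (3.3) with $t=0$ and $z=a+Z$ gives $|T\hat f-Tf|\le C\Omega(1+Z/a)$. The tail bound on $Z$ gives $(EZ^p)^{1/p}\le Ca$. Hence $R_p(T\hat f,f)\le C\Omega$, and (6.15) completes the proof. ∎

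## References

Balabdaoui, F., Foucart, S. and Wellner, J. A. (2013). On the Hermite spline conjecture and its connection to $k$-monotone densities. arXiv:1301.3190.

Balabdaoui, F. and Wellner, J. A. (2007). Estimation of a $k$-monotone density: limit distribution theory and the spline connection. *Ann. Statist.* **35**, 2536-2564.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207-216.

Cai, T. T., Chen, R. and Zhu, Y. (2024). Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. *Ann. Statist.* **52**. arXiv:2305.00164.

Cai, T. T., Guntuboyina, A. and Wei, Y. (2018). Adaptive estimation of planar convex sets. *Ann. Statist.* **46**, 1018-1049.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statist. Sinica* **25**, 423-456.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* **41**, 722-750.

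Cator, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli* **17**, 714-735.

Chen, Y. and Wellner, J. A. (2016). On convex least squares estimation when the truth is linear. *Electron. J. Stat.* **10**, 171-209.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238-270.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence III. *Ann. Statist.* **19**, 668-701.

Doob, J. L. (1949). Heuristic approach to the Kolmogorov–Smirnov theorems. *Ann. Math. Statist.* **20**, 393-403.

Dümbgen, L., Rufibach, K. and Wellner, J. A. (2007). Marshall's lemma for convex density estimation. *IMS Lecture Notes Monogr. Ser.* **55**, 101-107.

Lebair, T. M. and Shen, J. (2015). Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation. arXiv:1510.05314.

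Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference* (Edited by M. L. Puri), 174-176. Cambridge University Press.

Passenbrunner, M. and Shadrin, A. (2014). On almost everywhere convergence of orthogonal spline projections with arbitrary knots. *J. Approx. Theory* **180**, 77-89.

Shadrin, A. (2001). The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. *Acta Math.* **187**, 59-137.

van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

Wang, X. and Shen, J. (2012). Uniform convergence and rate adaptive estimation of a convex function. arXiv:1205.0023.
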